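# Cluster-Robust Inference for Samples with an Arbitrary Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Lee (2019) showed that cluster-robust inference needs no knowledge of the convergence rate and tolerates clusters of size approaching $\sqrt n$, provided the clusters are disjoint. We let the potentially dependent pairs form any graph. Our main result is a finite-sample bound, with a universal constant, on the error of the usual variance estimator. Besides sizes and moments, it involves one estimable quantity, which measures cancellation among covariances. When cancellation is bounded, the estimator is consistent and GMM t-ratios are asymptotically normal under the Hansen–Lee size and moment conditions. For bounded data this admits neighborhoods of size $o(n^{1/2})$, where the existing general bound stops at $o(n^{1/3})$. A correction for cancellation gives a confidence interval for a mean that is asymptotically valid on every graph, with no condition on neighborhood growth or convergence rates. No method can avoid either term of the correction in general.

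## 1 Introduction

Most standard errors for dependent cross-sections are computed by listing the pairs of observations that might be dependent and adding the products of their scores. One-way, multiway, dyadic and uniform-kernel spatial standard errors differ only in the list. Researchers make the list long because they do not know how much dependence there is. A theory for this practice should therefore allow long lists, and should hold whether or not the dependence is present.

Hansen and Lee (2019), henceforth HL, gave such a theory for disjoint clusters. Their proofs rest on the independence of the cluster sums, and they leave multiway clustering and dependence across clusters to other methods. For a general list there are no independent sums. The standard substitute counts dependent quadruples. If each observation has $D$ neighbors, it bounds the error of the variance estimator by a multiple of $(nD^3)^{1/2}$. Consistency then requires either $D=o(n^{1/3})$ or an assumption that dependence inflates the variance.

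This paper develops a rate-adaptive theory for an arbitrary list. Let $\sigma^2$ be the variance of the sample sum. Theorem 1 shows that the usual estimator has mean absolute error at most
$$400\,B\,(\sigma+\tau+B).$$
Here $B$ depends on sizes and moments, and is of order $D$ for bounded data. The quantity $\tau^2$ is a weighted total of the variances of local sums. It is of no larger order than $\sigma^2$ unless these sums cancel one another. We draw three consequences.

1. If $\tau=O(\sigma)$, conventional inference is valid on every graph under the size and moment conditions of HL. This includes nonlinear GMM with coefficients converging at different unknown rates.
2. One can always estimate $\tau$ to within $O_p(B)$. This yields an interval for a mean that is asymptotically valid under a moment bound alone, and agrees with the conventional interval in regular cases.
3. The order of the length of this interval cannot be improved in general, apart from an arbitrarily slowly diverging factor. In particular, with severe cancellation no variance estimator is uniformly consistent once $D$ reaches $n^{1/3}$.

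The technical contribution is a method for bounding the variance of a quadratic form on a dependency graph. We expand the variance into sums indexed by small graphs. Each sum can be bounded by $\tau$, except the one indexed by a complete graph. We relate that sum to the variance of a sum over a larger complete graph, and then repeat. The constants in the resulting infinite chain of inequalities grow only geometrically, so the chain can be solved without a logarithmic loss.

The estimators covered include those of Liang and Zeger (1986), Conley (1999), Fafchamps and Gubert (2007), and Cameron, Gelbach and Miller (2011). Theory for exchangeable multiway arrays is given by Davezies, D'Haultfœuille and Guyonvarch (2021) and Menzel (2021). Hounyo, Lin, Song and Wang (2026) study uniform inference for two-way arrays. The closest papers without exchangeability are Tabord-Meehan (2019) for dyadic data and Yap (2025) for two-way clustering. We compare our conditions with Yap's in Section 5. Kojevnikov, Marmer and Song (2021) allow dependence that decays with network distance, which we do not cover.

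Normal approximation on dependency graphs has a long history. See Janson (1988), Baldi and Rinott (1989), Chen and Shao (2004), Janisch and Lehéricy (2024), and Janisch (2026). The quadruple count is presented in Ross (2011). These results standardize by the true variance. For bounded data with $\sigma^2\ge n$, Janson (1988) already allows $D\le n^{1/2-\varepsilon}$. To our knowledge, a justification of the standard error in that range has been missing for general graphs.

Sections 2 and 3 introduce the framework. Section 4 states the main inequality and Section 5 the limit theory. Section 6 presents the corrected interval, Section 7 the lower bounds, and Section 8 the results for GMM. Proofs are in the Appendix.

## 2 Sampling on a Dependency Graph

We observe $X_1,\dots,X_n\in\mathbb R^p$. Their distributions may differ and may change with $n$. Let $A$ be a known symmetric $n\times n$ matrix of zeros and ones with unit diagonal. Observations $i$ and $j$ are *neighbors* if $A_{ij}=1$.

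**Assumption 1.** If $A_{ij}=0$ for all $i\in I$ and $j\in J$, then $(X_i)_{i\in I}$ and $(X_j)_{j\in J}$ are independent.

No latent variable model, exchangeability or geometry is assumed.

We replace cluster sizes by any positive numbers $m_1,\dots,m_n$, called *sizes*, that satisfy
$$\sum_{j=1}^n \frac{A_{ij}}{m_j}\le 1\qquad\text{for every } i. \tag{1}$$
For disjoint clusters, take $m_i$ to be the size $n_g$ of the cluster containing $i$. If each observation belongs to at most $q$ clusters, take $q$ times the size of its largest cluster. On any graph, one may take the largest number of neighbors that any neighbor of $i$ has. Define
$$\bar m=N_\infty=\max_i m_i,\qquad N_r=\Big(\sum_{i=1}^n m_i^{r-1}\Big)^{1/r}.$$
For disjoint clusters, $N_r=(\sum_g n_g^r)^{1/r}$ is the quantity in HL's Assumption 2.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_m^2=\sum_i m_ix_i^2$ for $x\in\mathbb R^n$. The entrywise $s$-th power of a matrix $W$ is $W^{\circ s}$. The constant $C$ may change from line to line.

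## 3 Cancellation

Define $n\times n$ matrices $W$ and $K$ by
$$W_{ij}=\sum_{h=1}^n\frac{A_{ih}A_{jh}}{m_h},\qquad K_{ij}=\frac{W_{ij}}{2-W_{ij}}.$$
Their entries lie in $[0,1]$ and measure the overlap of two neighborhoods. We have $K=\sum_{s\ge1}2^{-s}W^{\circ s}$, and
$$x'W^{\circ s}x=\sum_{h_1,\dots,h_s}\frac{1}{m_{h_1}\cdots m_{h_s}}\Big(\sum_i A_{ih_1}\cdots A_{ih_s}x_i\Big)^2. \tag{2}$$
Hence $K$ is positive semi-definite. Write $\|x\|_K^2=x'Kx$.

For scalar mean-zero observations, let $X=(X_1,\dots,X_n)'$ and
$$\sigma^2=\operatorname{var}\Big(\sum_iX_i\Big)=E\,X'AX,\qquad \tau^2=E\,X'KX.$$
By (2), $\tau^2$ adds up the variances of sums over intersections of neighborhoods. It is much larger than $\sigma^2$ when these sums fluctuate but offset one another, as in a telescoping series.

For mean-zero vectors, set
$$\Omega_n=\frac1n\sum_{i,j}A_{ij}EX_iX_j',\qquad T_n=\frac1n\sum_{i,j}K_{ij}EX_iX_j',$$
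$$\lambda_n=\lambda_{\min}(\Omega_n),\qquad \kappa_n^2=1+\lambda_{\max}\big(\Omega_n^{-1/2}T_n\Omega_n^{-1/2}\big).$$
The *cancellation factor* $\kappa_n$ is bounded in each of the following examples. We take second moments to be uniformly bounded.

**Example 1.** The clusters are disjoint. Then $K=W=A$, so $\kappa_n^2=2$ under any dependence.

**Example 2.** The graph is arbitrary, and $\operatorname{cov}(c'X_i,c'X_j)\ge0$ for all $c,i,j$. Then $T_n\le\Omega_n$, since $K_{ij}\le1$. This covers additive random effects for any system of overlapping groups.

**Example 3.** The graph is arbitrary, and the covariance matrix of the stacked observations has largest eigenvalue $O(\lambda_n)$. Then $\|T_n\|=O(\lambda_n)$, since $K\ge0$ and $\operatorname{tr}K\le n$. This covers weak dependence, as well as observations that are uncorrelated but dependent, when $\lambda_n$ is bounded away from zero.

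**Example 4.** The graph is arbitrary, and dependence is strong in the sense that $\sum_im_i=O(n\lambda_n)$. Then $\|T_n\|=O(\lambda_n)$ by Lemma 1 in the Appendix.

**Example 5.** Each observation belongs to a bounded number of clusters, any two clusters share a bounded number of observations, and neighbors are observations that share a cluster. Then $T_n\le\Omega_n+CI_p$ under any dependence, as shown in the Appendix. Thus $\kappa_n$ is bounded under HL's condition $\lambda_n\ge\lambda>0$.

## 4 Cluster-Robust Variance Estimation

Consider scalar mean-zero observations. The cluster-robust estimator of $\sigma^2$ is $X'AX$. Call $B>0$ a *Lindeberg scale* if
$$\sum_{i=1}^n m_i\,E\big[X_i^2\,1(m_i|X_i|>B)\big]\le B^2. \tag{3}$$
If every $X_i$ has $L^r$ norm at most $M$, where $2\le r\le\infty$, then $B=MN_r$ satisfies (3). For independent data, Lindeberg's condition says that one can take $B=o(\sigma)$. The weighting in (3) follows Janson's (2021) condition for $m$-dependent sequences.

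**Theorem 1.** *If Assumption 1 holds, $EX_i=0$, and $B$ satisfies (3), then*
$$E\,|X'AX-\sigma^2|\le 400\,B(\sigma+\tau+B), \tag{4}$$
$$E\,|X'KX-\tau^2|\le 60\,B(\tau+B). \tag{5}$$

The theorem holds for every $n$ and every graph, and uses only second moments. We have not optimized the constants.

To interpret (4), take bounded observations with at most $D$ neighbors, so that $B=O(D)$. We always have $\sigma^2+\tau^2=O(nD)$, and inserting this recovers the standard bound $(nD^3)^{1/2}$. When $\tau=O(\sigma)$, the estimator is instead ratio-consistent as soon as $D/\sigma\to0$. If $\sigma^2$ is of order $n$, the admissible range grows from $D=o(n^{1/3})$ to $D=o(n^{1/2})$.

Inequality (5) implies $\|X\|_K=\tau+O_p(B)$, however severe the cancellation. Section 6 uses this fact.

## 5 Central Limit Theory

For mean-zero vectors, the covariance matrix estimator is $\widetilde\Omega_n=n^{-1}\sum_{i,j}A_{ij}X_iX_j'$.

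**Assumption 2.** $\lambda_n>0$ and
$$\frac{\kappa_n^2\,\bar m^2}{n\lambda_n}\to0. \tag{6}$$
In addition, either $\|X_i\|$ is uniformly bounded, or for some $2\le r<\infty$ the variables $\|X_i\|^r$ are uniformly integrable and
$$\frac{\kappa_n^2\,N_r^2}{n\lambda_n}\le C. \tag{7}$$

**Theorem 2.** *If Assumptions 1 and 2 hold and $EX_i=0$, then*
$$\Omega_n^{-1/2}\widetilde\Omega_n\Omega_n^{-1/2}\xrightarrow{p}I_p,\qquad \Omega_n^{-1/2}\sqrt n\,\overline X_n\xrightarrow{d}N(0,I_p).$$

When $\kappa_n$ is bounded, (7) and (6) are HL's conditions (11) and (12). Theorem 2 therefore contains their central limit and consistency results, and extends them to Examples 2–5 with the same trade-off between sizes and moments. Estimated means are covered in Section 8.

For two-way clustering, Yap (2025) assumes four moments, $\bar m^2=o(n\lambda_n)$, and $\sum_im_i=O(n\lambda_n)$. This is Example 4 with $r=2$. The last condition fails for independent observations in growing clusters. Theorem 2 allows that case, and needs only uniformly integrable squares in Yap's case. His independence condition is somewhat weaker than Assumption 1, because it concerns only single observations and pairs.

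## 6 Inference without Rate Conditions

Assumption 2 involves the unknown $\lambda_n$ and $\kappa_n$. For a scalar mean we can dispense with it. Suppose that $EX_i=\mu$ for all $i$, and define
$$\widehat e_i=X_i-\overline X_n,\qquad \widehat\sigma^2=\widehat e\,'A\widehat e,\qquad \widehat\tau=\|\widehat e\|_K.$$
Fix $2<r\le\infty$ and any sequence $a_n\to\infty$. Let $z$ be the $1-\alpha/2$ normal quantile. The corrected interval is
$$\mathcal I_n=\overline X_n\pm \frac{z\,s_n}{n},\qquad s_n^2=\max(\widehat\sigma^2,0)+a_nN_r(\widehat\tau+N_r).$$
Below, $\sigma$ and $\tau$ refer to the centered observations.

**Theorem 3.** *Consider any sequence of graphs with sizes $m_i\le n$. Consider any sequence of distributions satisfying Assumption 1, with a common mean $\mu$ and with $X_i-\mu$ uniformly bounded in $L^r$. Then*
$$\liminf_{n\to\infty}P(\mu\in\mathcal I_n)\ge1-\alpha \tag{8}$$
*and*
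$$s_n^2=\sigma^2+O_p\big(N_r\sigma+a_nN_r(\tau+N_r)\big). \tag{9}$$
*If $a_nN_r(\sigma+\tau)/\sigma^2\to0$, then $s_n/\sigma\xrightarrow{p}1$ and the coverage tends to $1-\alpha$.*

Sizes with $m_i\le n$ exist on every graph. Since (8) holds along all sequences, coverage is uniform over graphs and over distributions obeying a given moment bound. The user need not know that bound, and the sample mean need not be asymptotically normal.

Suppose that the data are in fact independent, with variances bounded away from zero, and that $N_r^2/n\to0$. If $a_n$ diverges slowly enough, $\mathcal I_n$ is asymptotically equivalent to the textbook interval for independent data. Protection against every form of dependence that the graph permits then has no first-order cost.

## 7 Lower Bounds

Apart from the factor $a_n^{1/2}$, the length of $\mathcal I_n$ is of order at most
$$\frac{\sigma+(N_r\tau)^{1/2}+N_r}{n}.$$
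The first term is the standard deviation of the sample mean. We now show that the other two are needed.

Let $\mathcal P(A)$ contain the distributions that satisfy Assumption 1, have a common mean $\mu$, and give each $X_i-\mu$ an $L^r$ norm of at most 6. Call an interval *honest* if its coverage is at least $0.9$ throughout $\mathcal P(A)$.

**Theorem 4.** *Let $2<r\le\infty$. There is an absolute constant $c>0$ for which the following hold.*

1. *Suppose the sample splits into groups of $m$ mutual neighbors. If the $X_i$ are independent random signs, every honest interval has length at least $c\,(nm^{r-1})^{1/r}/n$ with probability at least $1/2$.*

2. *For infinitely many $L$ and every $D\ge1$, there is a two-way clustered design with $n=LD$ and $m_i=5D$, together with a location family $\{P_\mu\}\subset\mathcal P(A)$ with $|X_i-\mu|\le5$ and $\sigma^2=n$, that has the following property. Under some $P_\mu$, any given honest interval has length at least*
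$$\frac{c}{\sqrt n}\Big(\frac{D^3}{n}\Big)^{1/4}\ \ge\ \frac c8\cdot\frac{(N_\infty\tau)^{1/2}}{n}$$
*with probability at least $1/2$. If $\liminf D^3/n>0$, no estimator of $\sigma^2$ is uniformly ratio-consistent over the members of $\mathcal P(A)$ with $|X_i-\mu|\le6$ and $\sigma^2\ge n$.*

Part 1 uses the rare-event argument of Bahadur and Savage (1956). When all sizes are of order $m$, it shows that honest root-$n$ inference requires $N_r^2=O(n)$. In such designs, the HL trade-off binds every procedure.

Part 2 has no counterpart for disjoint clusters. It shows that $\kappa_n$ cannot be dropped from (6), whichever variance estimator is used. Both parts concern specified designs. We do not claim that $\mathcal I_n$ is the shortest honest interval on each individual graph.

## 8 Generalized Method of Moments

Let the data $Z_i$ satisfy Assumption 1. Let $\psi_i(\theta)=\psi(Z_i,\theta)\in\mathbb R^l$, where $\theta\in\mathbb R^k$, $l\ge k$, and $E\psi_i(\theta_0)=0$ for each $i$. Let $\overline\psi(\theta)$ be the sample mean, $\widehat Q(\theta)$ its Jacobian, and $Q_n=E\widehat Q(\theta_0)$. Define $\Omega_n$ from $X_i=\psi_i(\theta_0)$, and set
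$$\widehat\Omega(\theta)=\frac1n\sum_{i,j}A_{ij}\psi_i(\theta)\psi_j(\theta)',\qquad \delta_n=(\bar m/n)^{1/2}.$$
The estimator $\widehat\theta$ minimizes $J(\theta)=n\overline\psi(\theta)'\widehat S^{-1}\overline\psi(\theta)$. We allow two kinds of symmetric weight matrix.

* **(a)** $\widehat S=S_n+O_p(\delta_n)$, where $S_n$ is nonrandom with eigenvalues bounded above and away from zero. This covers least squares, pseudo-likelihood score equations, and 2SLS when the instruments have bounded fourth moments.
* **(b)** $\widehat S=\widehat\Omega(\widetilde\theta)$ with $\widetilde\theta=\theta_0+O_p(\delta_n)$. Here we put $S_n=\Omega_n$. The proof shows that an estimator of type (a) can serve as $\widetilde\theta$.

Let $H_n=(Q_n'S_n^{-1}Q_n)^{-1}Q_n'S_n^{-1}$ and $V_n=H_n\Omega_nH_n'$. Form $\widehat H$ and $\widehat V$ in the same way from $\widehat Q(\widehat\theta)$, $\widehat S$ and $\widehat\Omega(\widehat\theta)$.

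**Theorem 5.** *Suppose that*

1. *$X_i=\psi_i(\theta_0)$ satisfies Assumption 2;*
2. *$\theta_0$ is interior to the parameter space and $\widehat\theta\xrightarrow{p}\theta_0$;*
3. *on a ball around $\theta_0$, the Jacobian of $\psi_i$ has norm and Lipschitz constant at most $\Lambda_i=\Lambda(Z_i)$, where $E\Lambda_i^2\le C$;*
4. *$\lambda_{\min}(Q_n'Q_n)$ is bounded away from zero.*

*Then for any nonrandom $k\times q$ matrices $R_n$ of rank $q$,*
$$n(\widehat\theta-\theta_0)'R_n(R_n'\widehat VR_n)^{-1}R_n'(\widehat\theta-\theta_0)\xrightarrow{d}\chi^2_q.$$
*For $q=1$, the t-ratio is asymptotically $N(0,1)$. In case (b), $J(\widehat\theta)\xrightarrow{d}\chi^2_{l-k}$.*

HL's theorems for nonlinear estimators impose their Assumption 2 with $r=2$, which bounds $n^{-1}\sum_gn_g^2$. Even for disjoint clusters, Theorem 5 removes this restriction, at the price of a Lipschitz Jacobian.

## 9 Appendix

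**Lemma 1.** *For $x,y\in\mathbb R^n$, we have $\|x\|_K\le\|x\|_m$, $|x'Ax|\le\|x\|_m^2$, and*
$$|(y+x)'A(y+x)-y'Ay|\le3\|x\|_m\|y\|_K+\|x\|_m^2. \tag{10}$$

**Proof of Lemma 1:** By Cauchy–Schwarz and (1), the squared sum in (2) is at most $\sum_iA_{ih_1}\cdots A_{ih_s}m_ix_i^2$. Summing over $h_1,\dots,h_s$ and using (1) again gives $x'W^{\circ s}x\le\|x\|_m^2$. This proves the first claim. Next,
$$|x'Ay|\le\|x\|_m\Big(\sum_i\frac{(Ay)_i^2}{m_i}\Big)^{1/2}=\|x\|_m(y'Wy)^{1/2}.$$
The other claims follow from $y'Wy\le\min(\|y\|_m^2,2\|y\|_K^2)$. ∎

In Lemmas 2–4, the $X_i$ are scalar, have mean zero, satisfy Assumption 1, and obey $|X_i|\le b_i$, where $b_i=1/m_i$. Fix a sequence of independent copies of $X$. Any finite collection of these copies jointly satisfies Assumption 1.

A *pattern* consists of a finite vertex set $\mathcal V$, a set $E^+$ of *required* pairs of vertices, a disjoint set $E^-$ of *forbidden* pairs, and a label $Z^a$ at each vertex $a$. A label is either one of the copies of $X$ or the constant vector $b$. Labels may repeat. The *pattern sum* is
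$$F=\sum_{(i_a)\in\{1,\dots,n\}^{\mathcal V}}\ \prod_{\{a,c\}\in E^+}A_{i_ai_c}\prod_{\{a,c\}\in E^-}(1-A_{i_ai_c})\prod_{a\in\mathcal V}Z^a_{i_a}.$$
Let $d_a^+$ and $d_a^-$ count the required and forbidden pairs containing $a$. When $|\mathcal V|\ge3$, call two vertices $u,v$ a *free pair* if:

* both are labeled by copies of $X$;
* $\{u,v\}$ is neither required nor forbidden;
* the graph $(\mathcal V,E^+)$ is connected after deleting $u$ alone, and also after deleting $v$ alone.

**Lemma 2.** *If $u,v$ is a free pair, then $E|F|\le\tau^2\max_{a\in\{u,v\}}2^{d_a^+}8^{d_a^-}$.*

**Proof of Lemma 2:** Let $\mathcal R=\mathcal V\setminus\{u,v\}$. Given the indices $i_{\mathcal R}$, the sums over $i_u$ and $i_v$ factor. Call the factors $Y_u$ and $Y_v$. The remaining part of the summand is bounded in absolute value by the nonrandom weight
$$\omega(i_{\mathcal R})=\prod_{\{a,c\}\in E^+,\ a,c\in\mathcal R}A_{i_ai_c}\prod_{a\in\mathcal R}b_{i_a}.$$
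Hence $E|F|\le\frac12\sum\omega\,(EY_u^2+EY_v^2)$.

Expand the factors $1-A$ in $Y_u$. This writes $Y_u$ as a signed sum of $2^{d_u^-}$ terms
$$Y_T=\sum_jZ_j^u\prod_{a\in T}A_{ji_a}.$$
Each set $T\subset\mathcal R$ contains all required neighbors of $u$, and $1\le|T|\le d_u^++d_u^-$.

The graph without $v$ is connected. Thus every vertex of $\mathcal R$ is joined to $T$ by a path of required pairs within $\mathcal R$. Choose a spanning forest of $\mathcal R$ with root set $T$, and bound the other factors $A$ in $\omega$ by one. Sum out the non-root indices, starting at the leaves. By (1), each sum contributes at most one. By (2),
$$\sum\omega\,EY_T^2\le E\,X'W^{\circ|T|}X\le2^{|T|}\tau^2.$$
Minkowski's inequality gives $\sum\omega EY_u^2\le4^{d_u^-}2^{d_u^++d_u^-}\tau^2$. The same argument applies to $v$. ∎

We next record a covariance identity for two pattern sums $F_1$ and $F_2$. A *cross pair* consists of one vertex from each pattern, both labeled by copies of $X$. Let $x_1,\dots,x_L$ be the entries of $A$ at the indices of the cross pairs. If all vanish, the two summands are independent.

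Write $F_1*F_2$ for the expanded product $F_1F_2$ with the factor $t=1-\prod_l(1-x_l)$ inserted in each term. Let $F_2^\dagger$ be $F_2$ with its copies of $X$ replaced, one for one, by copies not used in $F_1$. Then
$$\operatorname{cov}(F_1,F_2)=E(F_1*F_2)-E(F_1*F_2^\dagger). \tag{11}$$

A *clique sum of order $k$* is a pattern sum on $k$ vertices in which every pair is required and every label is a copy of $X$. Thus $\sum_iX_i$ has order one and $X'AX$ has order two. Let $F_1\vee F_2$ denote the clique sum on the disjoint union of the labeled vertices of $F_1$ and $F_2$.

**Lemma 3.** *If $F_1,F_2$ are clique sums of orders $k_1\ge1$ and $k_2\ge2$, then*
$$\Big|\operatorname{cov}(F_1,F_2)-(-1)^{k_1k_2-1}\big\{E(F_1\vee F_2)-E(F_1\vee F_2^\dagger)\big\}\Big|\le4k_1k_2\,8^{k_1+k_2-2}\tau^2.$$

**Proof of Lemma 3:** Here $L=k_1k_2$. We use the identity
$$t=\sum_{l=1}^{L-1}x_l\prod_{j<l}(1-x_j)+\sum_{l=1}^{L-1}(-1)^{L-1-l}\prod_{j<l}(1-x_j)\prod_{j>l}x_j+(-1)^{L-1}\prod_{j=1}^Lx_j. \tag{12}$$
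To verify it, put $\pi_l=\prod_{j\le l}(1-x_j)\prod_{j>l}x_j$. The first sum equals $t-\pi_{L-1}$. The $l$-th product in the second sum equals $\pi_l+\pi_{l-1}$. Hence the second sum and the last term together telescope to $\pi_{L-1}$.

Insert (12) in (11). The last term produces the two clique sums in the statement. We show that the other terms produce at most $2L$ patterns, each with a free pair.

Suppose first that $k_1=1$. In each term of the first sum, cross pair $L$ is free. In term $l$ of the second sum, cross pair $l$ is free.

Now suppose that $k_1\ge2$. Let $(u,v)$ denote the cross pair joining vertex $u$ of the first clique to vertex $v$ of the second. If it is neither required nor forbidden, it is free whenever some required cross pair avoids $u$ and some required cross pair avoids $v$. Order the cross pairs so that $(1,2),(2,1)$ come first and $(1,1),(2,2)$ come last.

* In the first sum with $l=1$, the pair $(2,1)$ is free.
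* For $l=2$, split the term as $x_2-x_1x_2$. The pair $(1,2)$ is free in the first part, and $(1,1)$ is free in the second.
* For $3\le l\le L-2$, pair $l$ is disjoint from at least one of $(1,1)$ and $(2,2)$. That one is free.
* For $l=L-1$, the pair $(2,2)$ is free.
* In term $l$ of the second sum, pair $l$ is free. For $l\le L-2$, this holds because both $(1,1)$ and $(2,2)$ are required. For $l=L-1$, it holds because $(2,2)$ is required.

Each vertex of a free pair has $d^++d^-\le k_1+k_2-2$. Apply Lemma 2 to each pattern in both terms of (11). ∎

**Lemma 4.** *Let $P=\sum_iX_i(AX)_i^2$. For an absolute constant $C$,*
$$\operatorname{sd}(X'AX)\le64(2\sigma+\tau),\qquad \operatorname{sd}(X'KX)\le27\tau,\qquad \operatorname{sd}(P)\le C\tau.$$

**Proof of Lemma 4:** For $k\ge2$, let $v_k$ be the largest variance and $M_k$ the largest absolute mean among clique sums of order $k$. By (1), every clique sum is bounded by $\sum_ib_i\le n$. Hence $v_k\le n^2$ for all $k$.

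A clique sum of order $2k$ has the form $F_1\vee F_2$, where $F_1$ has order one and $F_2$ has order $2k-1$. We have $\operatorname{var}(F_1)=\sigma^2$. Also $E(F_1\vee F_2^\dagger)=0$, because the label of $F_1$ has mean zero and is independent of the other labels. Lemma 3 and Cauchy–Schwarz give
$$M_{2k}\le\sigma v_{2k-1}^{1/2}+8k\,64^{k-1}\tau^2.$$
Lemma 3 with $F_1=F_2$ gives $v_k\le2M_{2k}+4k^2\,64^{k-1}\tau^2$. Since $4k^2+16k\le64^{k-1}$ for $k\ge2$, the numbers $y_k=v_k/4096^{k-1}$ satisfy
$$y_k\le2\sigma\,y_{2k-1}^{1/2}+\tau^2.$$
Their supremum $y$ is finite and obeys $y\le2\sigma y^{1/2}+\tau^2$. Therefore $y^{1/2}\le2\sigma+\tau$. The first claim follows from $v_2\le4096y$.

By (2), $X'W^{\circ s}X$ is a pattern sum. It has two vertices labeled $X$, each joined to the same $s$ vertices labeled $b$. Apply (11) to two such patterns and expand $t$ by inclusion–exclusion. There are 15 terms, one for each nonempty set of required cross pairs.

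If exactly one cross pair is required, the other two $X$-vertices form a free pair. Otherwise, on at least one side both $X$-vertices lie in required cross pairs, and these two vertices form a free pair. In either case $d^+\le s+2$ and $d^-=0$. Lemma 2 yields $\operatorname{var}(X'W^{\circ s}X)\le30\cdot2^{s+2}\tau^2$. Hence
$$\operatorname{sd}(X'KX)\le\sqrt{120}\,\tau\sum_{s\ge1}2^{-s/2}\le27\tau.$$

Finally, $P$ is the pattern sum of a path on three vertices. Expanding $t$ in (11) gives 511 patterns on six vertices. Each is connected, is not complete, and has no forbidden pairs. In such a graph, two vertices at maximal distance are nonadjacent, and neither is a cut vertex. They form a free pair, so Lemma 2 gives the last claim. ∎

**Proof of Theorem 1:** Let $U_i$ be $X_i1(m_i|X_i|\le B)$ minus its mean, and let $R=X-U$. Both vectors have mean zero and satisfy Assumption 1. Moreover $|U_i|\le2B/m_i$ and $E\|R\|_m^2\le B^2$. Let $\sigma_U$ and $\tau_U$ denote $\sigma$ and $\tau$ computed for $U$. Lemma 1 and the triangle inequality give
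$$\operatorname{var}\Big(\sum_iR_i\Big)\le B^2,\qquad|\sigma_U-\sigma|\le B,\qquad|\tau_U-\tau|\le B. \tag{13}$$

Lemma 4, applied to $U/(2B)$, gives $\operatorname{sd}(U'AU)\le128B(2\sigma+\tau+3B)$. By (10) and Cauchy–Schwarz,
$$E|X'AX-U'AU|\le3B(\tau+B)+B^2.$$
The left side of (4) is at most the first bound plus twice the second. This proves (4).

Similarly, $\operatorname{sd}(U'KU)\le54B(\tau+B)$ and $E|X'KX-U'KU|\le2B(\tau+B)+B^2$. These give (5). ∎

The next lemma uses the characteristic function form of Stein's method, due to Tikhomirov (1980).

**Lemma 5.** *Under the conditions of Theorem 1, if $B(\sigma+\tau)/\sigma^2\to0$, then $\sigma^{-1}\sum_iX_i\xrightarrow{d}N(0,1)$.*

**Proof of Lemma 5:** Normalize $\sigma=1$, so that $B\to0$ and $B\tau\to0$. By (13), it suffices to treat $S=\sum_jU_j$, and we have $\sigma_U\to1$ and $B\tau_U\to0$.

Put $Y=AU$, $P=\sum_jU_jY_j^2$, and $\varphi(t)=Ee^{\mathrm itS}$. Since $U_j$ has mean zero and is independent of $S-Y_j$,
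$$\varphi'(t)=\mathrm i\sum_jE\big[U_j(1-e^{-\mathrm itY_j})e^{\mathrm itS}\big].$$
A Taylor expansion gives
$$\varphi'(t)=\Big(-t\sigma_U^2+\frac{\mathrm it^2}{2}EP\Big)\varphi(t)+\rho(t),$$
$$|\rho(t)|\le|t|\operatorname{sd}(U'AU)+t^2\operatorname{sd}(P)+|t|^3\sum_jE|U_j||Y_j|^3.$$
By Lemma 4, the two standard deviations are $O(B(\sigma_U+\tau_U))$ and $O(B^2\tau_U)$. Since $|Y_j|\le2B$, the last sum is at most $4B^2E\,U'WU\le8B^2\tau_U^2$. Thus $\rho\to0$ uniformly on bounded sets.

The integrating factor $\exp(\sigma_U^2t^2/2-\mathrm it^3EP/6)$ has a modulus that does not involve $EP$. Solving the differential equation therefore gives $|\varphi(t)|\to e^{-t^2/2}$.

The laws of $S$ are tight. For any subsequential limit, the difference of two independent draws is $N(0,2)$. Cramér's theorem states that independent summands of a normal variable are normal, so the limit is normal with variance one. Its mean is zero because $ES=0$ and $ES^2$ is bounded. ∎

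**Proof of Theorem 2:** Fix a unit vector $c$ and put $\xi_i=c'\Omega_n^{-1/2}X_i/\sqrt n$. These variables have $\sigma=1$ and $\tau\le\kappa_n$, and they satisfy $|\xi_i|\le\|X_i\|/(n\lambda_n)^{1/2}$.

Fix $\varepsilon>0$ and set $B=\varepsilon/\kappa_n$. In the bounded case, (6) makes the left side of (3) zero for large $n$. In the other case, it is at most
$$B^2\,\varepsilon^{-r}\Big(\frac{\kappa_n^2N_r^2}{n\lambda_n}\Big)^{r/2}\sup_iE\Big[\|X_i\|^r\,1\Big(\|X_i\|>\frac{\varepsilon(n\lambda_n)^{1/2}}{\kappa_n\bar m}\Big)\Big]=o(B^2).$$
Since $\varepsilon$ is arbitrary, there are Lindeberg scales with $\kappa_nB\to0$. Theorem 1 gives $\xi'A\xi\xrightarrow{p}1$, and Lemma 5 gives $\sum_i\xi_i\xrightarrow{d}N(0,1)$. Polarization and the Cramér–Wold device complete the proof. ∎

**Proof of Theorem 3:** Take $\mu=0$, and write $N=N_r$ and $S=\sum_iX_i$. If $M$ bounds the $L^r$ norms, then $MN$ is a Lindeberg scale.

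Let $m_0=n^{-1}\sum_im_i\le n$. For finite $r$, Jensen's inequality gives $N^r\ge nm_0^{r-1}\ge m_0^r$. Thus $m_0\le N$, which also holds for $r=\infty$. Lemma 1 gives $\sigma^2\le M^2nm_0$, so
$$E\|\widehat e-X\|_m\le\frac{\sigma(nm_0)^{1/2}}{n}\le MN.$$
Combining this with Lemma 1 and Theorem 1, we obtain
$$\widehat\sigma^2=\sigma^2+O_p\big(N(\sigma+\tau+N)\big),\qquad\widehat\tau=\tau+O_p(N). \tag{14}$$
For the second relation we used $|x-\tau|\le\min(|x^2-\tau^2|/\tau,\ |x^2-\tau^2|^{1/2})$ with $x=\|X\|_K$. Equation (9) follows.

To prove (8), note that coverage is one when $\sigma=0$. Otherwise, by passing to subsequences, we may assume that $N(\sigma+\tau)/\sigma^2$ either tends to zero or is bounded away from zero.

In the first case, $S/\sigma\xrightarrow{d}N(0,1)$ by Lemma 5, and $s_n^2\ge\widehat\sigma^2=\sigma^2(1+o_p(1))$. This gives (8). Together with (9), it also gives the last assertion of the theorem.

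In the second case, $\sigma^2\le CN(\sigma+\tau)$, which implies $\sigma^2\le CN(\tau+N)$. By (14), $\tau+N\le O_p(1)(\widehat\tau+N)$. Since $S=O_p(\sigma)$, we find $S^2/s_n^2=O_p(1/a_n)$. The coverage then tends to one. ∎

**Proof of Theorem 4:** *Part 1.* Let $G=n/m$ and $\pi=1/(10G)$. Start from independent signs. Independently for each group, with probability $\pi$, add $\pi^{-1/r}$ to all its members. The resulting law belongs to $\mathcal P(A)$ and has mean $\pi^{1-1/r}$. Its total variation distance from the original law is at most $0.1$.

Under independent signs, an honest interval therefore contains both $0$ and $\pi^{1-1/r}$ with probability at least $0.7$. Finally, $\pi^{1-1/r}\ge0.1\,(nm^{r-1})^{1/r}/n$.

*Part 2.* Marcus, Spielman and Srivastava (2015) prove that there are arbitrarily large 3-regular bipartite graphs whose second largest adjacency eigenvalue is at most $2\sqrt2$. Take one with $L$ edges. The vertices on its two sides are the clusters in the two dimensions. Each edge is a cell containing $D$ observations. Every observation has $5D$ neighbors.

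Join two cells when they share a cluster. This line graph is 4-regular and has $2L$ edges. Its Laplacian eigenvalues are $3-\lambda$, for the adjacency eigenvalues $\lambda$ of the original graph, together with copies of 6. One eigenvalue is zero and the others exceed $1/6$. Let $\Delta$ be its $L\times2L$ oriented incidence matrix, with pseudo-inverse $\Delta^+$. Then
$$\mathbf 1'\Delta=0,\qquad\Delta^+\mathbf 1=0,\qquad\Delta\Delta^+=I-\mathbf 1\mathbf 1'/L,\qquad\|\Delta^+\|^2\le6.$$

Take the following mutually independent variables:

* a vector $Y\in\mathbb R^{2L}$ with independent coordinates of density $f(x)\propto(1-x^2)^8$ on $[-1,1]$;
* independent signs $\epsilon_1,\dots,\epsilon_n$;
* a vector $U\sim N(0,\delta^2I_L)$, where $\delta=\eta L^{-1/4}$ and $\eta$ is a small absolute constant.

For observation $i$ in cell $g$, define two laws by
$$P_\mu:\ X_i=\mu+(\Delta Y)_g+\epsilon_i,\qquad P^*:\ X_i=U_g1(|U_g|\le1)+(\Delta Y)_g+\epsilon_i.$$
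Both belong to $\mathcal P(A)$, and $P^*$ has mean zero. Under $P_\mu$ we have $\sum_i(X_i-\mu)=\sum_i\epsilon_i$, so $\sigma^2=n$. Let $\overline P$ be the mixture of $P_\mu$ over $\mu\sim N(0,\delta^2/L)$. We claim that
$$d_{TV}(P^*,\overline P)\le C\eta. \tag{15}$$

Removing the truncation of $U$ changes $P^*$ by at most $3L\delta^4=3\eta^4$. Put $h=\Delta^+U$, which is independent of the average $\overline U$. Since
$$\Delta Y+U=\Delta(Y+h)+\overline U\mathbf 1,$$
it suffices to compare the laws of $Y+h$ and $Y$.

The covariance matrix $\Gamma$ of $h$ satisfies $\Gamma\le6\delta^2I$. Hence $\operatorname{tr}\Gamma^2\le72\eta^4$, and the event $\mathcal E=\{\sum_eh_e^4\le\eta^2\}$ has probability at least $1-216\eta^2$.

Let $g_t=\sum_{j=0}^3(-t)^jf^{(j)}/j!$. Taylor's theorem gives $\|f(\cdot-t)-g_t\|_{L^1}\le Ct^4$. On $\mathcal E$, therefore,
$$\Big\|\bigotimes_ef(\cdot-h_e)-\bigotimes_eg_{h_e}\Big\|_{L^1}\le\prod_e(1+Ch_e^4)-1\le C\eta^2.$$
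Thus the density of $Y+h$ is within $C\eta^2$ in $L^1$ of $\overline g=E[1_{\mathcal E}\bigotimes_eg_{h_e}]$.

The integrals $\int f^{(j)}f^{(k)}/f$ are finite for $j,k\le3$. Also $\int f^{(j)}=0$ for $1\le j\le3$, and $\int f^{(1)}f^{(2)}/f=0$ by symmetry. With $\iota=\int(f^{(1)})^2/f$, it follows for small $s,t$ that
$$0<\int\frac{g_sg_t}{f}\le\exp\{\iota st+C(s^4+t^4)\}.$$
Let $f_Y$ be the density of $Y$, and let $\widetilde h$ be an independent copy of $h$. Then
$$\int\frac{\overline g^{\,2}}{f_Y}\le e^{C\eta^2}Ee^{\iota h'\widetilde h}=e^{C\eta^2}\det(I-\iota^2\Gamma^2)^{-1/2}\le1+C\eta^2.$$
Since $\int\overline g=P(\mathcal E)$, Cauchy–Schwarz gives
$$\|\overline g-f_Y\|_{L^1}^2\le\int\frac{\overline g^{\,2}}{f_Y}-2P(\mathcal E)+1\le C\eta^2.$$
This proves (15). Fix $\eta\le1/3$ so that the distance in (15) is at most $0.1$.

Under the mixture, an honest interval covers $\mu$ with probability at least $0.9$ and covers zero with probability at least $0.8$. Also $|\mu|\ge0.1\,\eta L^{-3/4}$ with probability at least $0.9$. For some $\mu$, its length is therefore at least $0.1\,\eta L^{-3/4}$ with $P_\mu$-probability at least $0.6$.

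Now $L^{-3/4}=n^{-1/2}(D^3/n)^{1/4}$. Lemma 1 gives $\tau^2\le125LD^2$, so $(N_\infty\tau)^{1/2}/n\le8L^{-3/4}$. This proves the length bound.

Finally, under $P^*$,
$$\sigma^2\ge n+\frac{D^2L\delta^2}{2}=n\Big\{1+\frac{\eta^2}{2}\Big(\frac{D^3}{n}\Big)^{1/2}\Big\}.$$
If $\liminf D^3/n>0$, a uniformly ratio-consistent estimator would distinguish $P^*$ from $\overline P$ with error probabilities tending to zero. This is impossible when their distance is at most $0.1$. ∎

**Proof of Theorem 5:** We suppress the subscript $n$ on matrices. By Lemma 1, an average of functions of the $Z_i$ with bounded second moments has variance $O(\delta_n^2)$. In particular, $\lambda_n\le\|\Omega\|\le C\bar m$. Put $\varepsilon_n=\bar m/(n\lambda_n)^{1/2}$. Then $\kappa_n\varepsilon_n\to0$ and $\delta_n\le C\varepsilon_n$.

First, whenever $\theta^*=\theta_0+O_p(\delta_n)$,
$$\Omega^{-1/2}\widehat\Omega(\theta^*)\Omega^{-1/2}\xrightarrow{p}I_l. \tag{16}$$
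To see this, take $\xi$ as in the proof of Theorem 2, and set $d_i=c'\Omega^{-1/2}(\psi_i(\theta^*)-X_i)/\sqrt n$. Condition 3 gives $\|d\|_m^2=O_p(\bar m\delta_n^2/\lambda_n)=O_p(\varepsilon_n^2)$. Also $\|\xi\|_K=O_p(\kappa_n)$. Now (16) follows from (10) and Theorem 2.

Next, $J(\widehat\theta)\le J(\theta_0)$ implies $\overline\psi(\widehat\theta)=O_p(\delta_n)$. In case (a), this follows from the eigenvalue bounds. In case (b), it follows from $J(\theta_0)=O_p(1)$ and $\|\widehat S\|=O_p(\bar m)$. Write
$$\overline\psi(\widehat\theta)=\overline\psi(\theta_0)+\overline Q(\widehat\theta-\theta_0),$$
where $\overline Q$ averages $\widehat Q(\theta)$ over the segment from $\theta_0$ to $\widehat\theta$. We have $\overline Q=Q+O_p(\delta_n+\|\widehat\theta-\theta_0\|)$. Conditions 2 and 4 then give $\widehat\theta-\theta_0=O_p(\delta_n)$. Hence both $\overline Q$ and $\widehat Q=\widehat Q(\widehat\theta)$ equal $Q+O_p(\delta_n)$.

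The first-order condition gives
$$\widehat\theta-\theta_0=-\overline H\,\overline\psi(\theta_0),\qquad\overline H=(\widehat Q'\widehat S^{-1}\overline Q)^{-1}\widehat Q'\widehat S^{-1}.$$
The matrix $U=\Omega^{1/2}H'V^{-1/2}$ has orthonormal columns. We claim that
$$V^{-1/2}\overline H\Omega^{1/2}=U'+o_p(1),\qquad V^{-1/2}\widehat H\Omega^{1/2}=U'+o_p(1). \tag{17}$$

In case (a), $\overline H$ and $\widehat H$ equal $H+O_p(\delta_n)$. Since $HQ=I_k$, we have $\lambda_{\min}(V)\ge\lambda_n/\|Q\|^2$. The errors in (17) are therefore $O_p(\delta_n(\bar m/\lambda_n)^{1/2})=O_p(\varepsilon_n)$.

In case (b), $V=(Q'\Omega^{-1}Q)^{-1}$, so $\|V\|\le C\bar m$ and $U=\Omega^{-1/2}QV^{1/2}$. Replacing $Q$ in the last expression by $\widehat Q$ or $\overline Q$ gives matrices $\widehat U$ and $\overline U$, both equal to $U+O_p(\varepsilon_n)$. By (16), $\Xi=\Omega^{1/2}\widehat S^{-1}\Omega^{1/2}\xrightarrow{p}I_l$. The left sides of (17) are $(\widehat U'\Xi\overline U)^{-1}\widehat U'\Xi$ and $(\widehat U'\Xi\widehat U)^{-1}\widehat U'\Xi$. This proves the claim.

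Let $\zeta=\Omega^{-1/2}\sqrt n\,\overline\psi(\theta_0)$, which converges to $N(0,I_l)$. By (16) and (17),
$$V^{-1/2}\sqrt n(\widehat\theta-\theta_0)=-U'\zeta+o_p(1),\qquad V^{-1/2}\widehat VV^{-1/2}\xrightarrow{p}I_k.$$
The matrices $U$ and $V^{1/2}R(R'VR)^{-1/2}$ are nonrandom with orthonormal columns. Passing to subsequences along which they converge gives the Wald and t limits.

In case (b), $\Omega^{-1/2}\sqrt n\,\overline\psi(\widehat\theta)=(I_l-UU')\zeta+o_p(1)$. The matrix $I_l-UU'$ is a projection of rank $l-k$, which gives the limit of $J(\widehat\theta)$. ∎

**Proof of the claim in Example 5:** Suppose that each observation lies in between one and $q$ clusters, and that two clusters share at most $\ell$ observations. Take $m_i$ to be $q$ times the size of the largest cluster containing $i$. Then $i$ has at most $m_i$ neighbors. For a cluster $g$, let $\beta_g=\sum_{h\in g}1/m_h\le1$, and define
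$$A^0_{ij}=\sum_{g\ni i,j}1,\qquad K^0_{ij}=\sum_{g\ni i,j}\frac{\beta_g}{2-\beta_g}.$$
The matrix $A^0-K^0$ is positive semi-definite.

At most $nq^2\ell$ ordered pairs share two or more clusters. On these pairs, the entries of $A,K,A^0,K^0$ are at most $q$.

If $i$ and $j$ share exactly one cluster $g$, then $A^0_{ij}=A_{ij}$ and
$$W_{ij}-\beta_g=\sum_{h\notin g}\frac{A_{ih}A_{jh}}{m_h}.$$
Given $h$, there are at most $m_h$ choices of $i$, then $q$ choices of $g$, and then $q\ell$ choices of $j$. These differences therefore sum to at most $nq^2\ell$.

The function $w/(2-w)$ has Lipschitz constant 2 on $[0,1]$. Hence $|K_{ij}-K^0_{ij}|+|A_{ij}-A^0_{ij}|$ sums to $O(n)$ over neighboring pairs. Covariances are bounded and vanish on all other pairs, so $T_n\le\Omega_n+CI_p$. ∎
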